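# A Sharp Limit on Strengthening Linear Relaxations for Logit-Based Multi-Purchase Assortment Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** He, Wu, and Zhang (2026) turn any linear relaxation of bundle availability into a revenue bound for assortment optimization under logit-based multi-purchase models. We ask how much this bound can be improved by a better relaxation, for the problem without side constraints. **Methodology/results:** Our baseline requires only that no bundle be more available than a bundle it contains. For pairwise bundles, the McCormick inequalities imply it. Fix any instance with bundles of size at most $d$ and any linear relaxation with $s$ inequalities, auxiliary variables allowed. Then restrict demand to a random subset of the products, keeping each with probability $1/4$. We prove that the expected bound of the relaxation is at least the baseline bound divided by $(C\log s)^d$, where $C$ is an absolute constant. This factor is best possible up to the value of $C$. The proof extends the Braverman–Moitra bound for unique disjointness from degree one to degree $d$. We also show that the worst-case gap of the baseline, over arbitrary attraction values and bundle revenues, equals a covering number of the purchase hypergraph. **Managerial implications:** When bundle sizes are bounded, the baseline has the best worst-case gap on every purchase pattern, up to polylogarithmic factors, among polynomial-size linear relaxations that do not depend on the utilities. The statement is asymptotic and concerns bounds before branching.

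**Keywords:** Multi-purchase choice; Assortment optimization; Extended formulations; Nonnegative rank; Hypercontractivity

## 1. Introduction

A shopper who buys several products at once is choosing among bundles, and a bundle can be bought only if all its products are offered. Logit-based multi-purchase (Logit-MP) models apply the logit rule to these bundles. They include the BundleMVL-$K$ model (Tulabandhula et al. 2023) and the multivariate MNL model, or MVMNL (Jasin et al. 2024).

He, Wu, and Zhang (2026), henceforth HWZ, represent the bundles by a hypergraph and give a modular method for the assortment problem. One first chooses a linear relaxation of the set of bundle-availability vectors. A perspective transformation then converts it into a formulation in choice probabilities. With odd-cycle and running-intersection inequalities, the resulting linear program (LP) solves the unconstrained problem on series-parallel graphs and on kite-free $\beta$-acyclic hypergraphs.

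A hypergraph estimated from transactions need not belong to either class. It is natural to look for further inequalities or auxiliary variables that exploit whatever structure it has. The hardness theorem of HWZ does not say how much this can achieve, because it concerns the worst hypergraph. We prove a limit that holds for each hypergraph separately.

Our contributions, all for the unconstrained problem with bundles of size at most $d$, are the following.

1. We compare every linear relaxation with the *nested relaxation*, which consists of the inequalities $z_e\le z_f$ for bundles $f\subseteq e$. On random sub-catalogs of any instance, a relaxation with $s$ inequalities, fixed before the sub-catalog is drawn, improves the expected bound by a factor of at most $(C\log s)^d$ (Theorem 1). The same limit holds for worst-case gaps, also under additive revenues and pairwise utilities (Corollary 1). For every $d\ge2$, an example attains the factor $\frac12(\frac13\log s)^d$ (Proposition 1).

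2. We prove a nonnegative-rank inequality for matrices whose entries are polynomials in the intersection of two sets (Theorem 2). It allows any degree, arbitrary coefficients and any subset-closed family of intersections.

3. With arbitrary bundle revenues, the worst-case gap of the nested relaxation equals a fractional covering number (Theorem 3). For fixed $d$, this number determines the best gap of polynomial-size relaxations on every hypergraph, up to polylogarithmic factors. For pairwise bundles, a polylogarithmic gap is attainable at polynomial size exactly when the purchase graph has polylogarithmic degeneracy (Proposition 2). For BundleMVL-$d$ with $N$ products and fixed $d\ge2$, the best gap at size $s$ is $\Theta((N/\log s)^d)$ throughout $N^{2d}\le s\le2^N$ (Proposition 3).

None of these results uses a complexity assumption.

### 1.1. Literature Review

**Formulations for Multi-Purchase Assortment Optimization.** Chen et al. (2022) study the McCormick LP for two categories with additive revenues. They round it to an assortment worth $0.74$ of its value and show that no rounding guarantees more than $0.75$. HWZ treat general hypergraphs, using the running-intersection inequalities of Del Pia and Khajavirad (2021). Lower bounds for a *given* graph or hypergraph are known for exact formulations and are stated in terms of treewidth (Aboulker et al. 2019, Del Pia and Khajavirad 2025). Those bounds do not say how large the gap of a small formulation must be.

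**Lower Bounds for Approximate Extended Formulations.** Yannakakis (1991) related formulation size to nonnegative rank. Braun et al. (2015) extended this relation to approximations, and Braun et al. (2018) to ratio objectives.

The closest earlier result is due to Braverman and Moitra (2013), with refinements by Braun and Pokutta (2016). Suppose a nonnegative matrix indexed by subsets of an $N$-element set equals $t$ on disjoint pairs and $t-1$ on pairs sharing exactly one element. Then its nonnegative rank is $2^{\Omega(N/t)}$. This gives gaps of order $N/\log s$ for the clique problem, and Braun et al. (2016) apply such bounds to random families of instances. These matrices encode objectives that reward single elements. Bundle revenues reward sets of elements, and the gaps can be much larger than $N$.

Chan et al. (2016) and Kothari et al. (2022) compare general LPs with the Sherali–Adams hierarchy for constraint satisfaction. They embed a hard instance among many more variables, so the hypergraph is not preserved. Pelleriti and Pokutta (2026a) prove exponential linear and semidefinite lower bounds at constant approximation factors on specially constructed sparse systems. Our bound is for linear formulations only. It applies to every hypergraph and has the optimal dependence on $s$.

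Our proof uses the random partitions of Razborov (1992) and Bar-Yossef et al. (2004). It replaces the entropy estimates of the degree-one proofs by hypercontractivity. Pelleriti and Pokutta (2026b) also apply hypercontractivity to nonnegative factors, in a lower bound for the spanning tree polytope. The step we add is an induction on the size of the intersection that loses only a factor $O(\log s)$ per element.

### 1.2. Structure

Section 2 defines the problem and its relaxations. Section 3 states the lower bound and shows that it is tight. Section 4 applies it to particular purchase patterns, and Section 5 concludes. The e-companion contains the proofs.

## 2. Problem Formulation

### 2.1. The Assortment Problem

Let $G=(V,E)$ be a hypergraph on $N$ products. Its hyperedges are nonempty sets called *bundles*, and they include all singletons. The *rank* $d$ is the largest bundle size. An *instance* assigns an attraction value $v_e\ge0$ and a revenue $r_e\ge0$ to each bundle. With $E(S)=\{e\in E:e\subseteq S\}$, the optimal revenue is

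$$
\mathrm{OPT}(v)=\max_{S\subseteq V}\ \frac{\sum_{e\in E(S)}r_ev_e}{1+\sum_{e\in E(S)}v_e}.
$$

We suppress $r$ in the notation and write $v(D)=\sum_{e\in D}v_e$. Logarithms are to base two.

Revenues are *additive* if $r_e=\sum_{i\in e}r_i$. Utilities are *pairwise* if $v_e=\exp\big(\sum_{i\in e}\alpha_i+\sum_{\{i,j\}\subseteq e}\beta_{ij}\big)$.

### 2.2. Relaxations and Their Bounds

Let $z(S)\in\{0,1\}^E$ be the indicator vector of $E(S)$. A *relaxation* is a polytope $\mathcal R\subseteq[0,1]^E$ that contains every $z(S)$. It has *size* $s$ if it is the projection of a polyhedron described by at most $s$ inequalities, including variable bounds. Equations and auxiliary variables are free, and coefficients may be arbitrary real numbers.

The points $z(\emptyset)$ and $z(e)$, $e\in E$, are affinely independent. Thus $\mathcal R$ is bounded and full-dimensional, and $s\ge|E|+1$.

The *bound* given by $\mathcal R$ is

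$$
Z_{\mathcal R}(v)=\max_{z\in\mathcal R}\ \frac{\sum_{e\in E}r_ev_ez_e}{1+\sum_{e\in E}v_ez_e}. \tag{1}
$$

Without side constraints, (1) is the LP value of the perspective formulation built on $\mathcal R$ (HWZ, proof of Theorem 2). The continuous relaxations of their Big-M and conic formulations give bounds at least as large. Indeed, each $z\in\mathcal R$ extends to a feasible point of both by setting $\rho=1/(1+\sum_ev_ez_e)$ and $y=\rho z$.

For a class $\mathcal I$ of instances on $G$, let $\operatorname{gap}_{\mathcal I}(\mathcal R)$ be the least $\gamma\ge0$ such that $Z_{\mathcal R}\le\gamma\,\mathrm{OPT}$ throughout $\mathcal I$, or infinity if there is none. We omit the subscript when $\mathcal I$ contains all instances.

For fixed $d$, the relaxations used by HWZ have polynomial size. Their separation routine draws on polynomially many running-intersection inequalities, and the odd-cycle inequalities have a compact extended formulation (Barahona 1993).

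### 2.3. The Nested Relaxation

Our baseline is

$$
\mathcal N=\{z\in[0,1]^E:\ z_e\le z_f\ \text{ for all } e,f\in E \text{ with } f\subseteq e\}.
$$

Call $D\subseteq E$ a *down-set* if it contains every bundle that is a subset of one of its members.

**Lemma 1.** *For every instance,*

$$
Z_{\mathcal N}(v)=\max_{D\text{ a down-set}}\ \frac{\sum_{e\in D}r_ev_e}{1+v(D)}.
$$

*Moreover, for some bundle $e$, the assortment $S=e$ earns at least $Z_{\mathcal N}(v)/|E|$.*

For $d=2$, the McCormick inequalities imply those of $\mathcal N$. For larger $d$, each nesting inequality is a running-intersection inequality with one neighbor. Recursive McCormick inequalities alone may miss it, and the gap can then be infinite.

**Example 1.** Take three products and the multi-product bundles $\{2,3\}$ and $\{1,2,3\}$. Decompose the latter into $\{1,2\}$ and $\{3\}$. The point with $z_{23}=0$ and all other coordinates equal to $1/2$ satisfies the recursive McCormick inequalities. Let $v_{123}=1$ and $v_{23}=K$, with zero attraction for singletons. Use additive revenues with $(r_1,r_2,r_3)=(1,0,0)$. The point has value $1/3$, whereas $\mathrm{OPT}=1/(K+2)$. ∎

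## 3. Lower Bounds for Linear Relaxations

### 3.1. Random Sub-Catalogs

A lower bound must involve more than one attraction vector. If $v$ and $r$ are known, the single valid inequality $\sum_ev_e(r_e-\mathrm{OPT}(v))z_e\le\mathrm{OPT}(v)$ makes (1) exact. In the framework of HWZ, the relaxation depends only on the hypergraph. We allow it to depend on the whole instance and withhold only which products attract demand.

For $U\subseteq V$, define the *sub-catalog* attraction vector $v^U$ by $v^U_e=v_e$ if $e\subseteq U$ and $v^U_e=0$ otherwise. If $D$ is a down-set, so is $D\cap E(U)$. Hence

$$
\mathrm{OPT}(v^U)\le\mathrm{OPT}(v)\qquad\text{and}\qquad Z_{\mathcal N}(v^U)\le Z_{\mathcal N}(v). \tag{2}
$$

Throughout the paper, $C=2^{14}$.

**Theorem 1.** *Let $(v,r)$ be any instance on a hypergraph of rank $d$, and let $\mathcal R$ be any relaxation of size $s$. If $U$ contains each product independently with probability $1/4$, then*

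$$
\mathbb E\big[Z_{\mathcal R}(v^U)\big]\ \ge\ \frac{Z_{\mathcal N}(v)}{(C\log s)^d}\ \ge\ \frac{\mathbb E\big[Z_{\mathcal N}(v^U)\big]}{(C\log s)^d}.
$$

Thus an instance on which the nested bound is very poor yields poor instances for every small relaxation. These instances have the same hypergraph and the same revenues.

Zero attraction values are not essential for this conclusion. Call a class of instances *closed under discounting* if it is preserved by the map $v_e\mapsto\theta^{|e\setminus U|}v_e$ for all $U\subseteq V$ and $\theta\in(0,1]$. This map lowers the base utilities of the products outside $U$.

**Corollary 1.** *Let $\mathcal I$ be a class of instances on a hypergraph of rank $d$ that is closed under discounting. Every relaxation $\mathcal R$ of size $s$ satisfies*

$$
\operatorname{gap}_{\mathcal I}(\mathcal R)\ge\frac{\operatorname{gap}_{\mathcal I}(\mathcal N)}{(C\log s)^d}.
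$$

For example, $\mathcal I$ may consist of the pairwise-utility instances with fixed additive revenues and fixed interactions $\beta_{ij}$, in which only the base utilities $\alpha_i$ vary.

### 3.2. A Higher-Degree Disjointness Bound

The *nonnegative rank* $\operatorname{rank}_+(M)$ is the least number of nonnegative rank-one matrices that sum to $M$. Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Theorem 1 follows from the next inequality.

**Theorem 2.** *Let $\mathcal D$ be a nonempty family of subsets of a finite set $V$, closed under taking subsets, whose members have at most $d\ge1$ elements. Let $M$ be a nonnegative matrix indexed by pairs of subsets of $V$. Suppose there are real functions $c_e$, $e\in\mathcal D$, and a number $H>0$ such that*

$$
M(U,X)=\sum_{e\subseteq U\cap X}c_e(U)\le H\qquad\text{whenever } U\cap X\in\mathcal D. \tag{3}
$$

*Put $\bar c_e=\mathbb E[c_e(U)\mid e\subseteq U]$, where $U$ contains each element independently with probability $1/4$. If $t>0$ and $k\ge d$ satisfy*

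$$
t\ge\sum_{e\in\mathcal D}\bar c_e^{\,+}\qquad\text{and}\qquad 2^k\ge4^d\,|\mathcal D|\,\operatorname{rank}_+(M)\,\frac Ht,
$$

*then*

$$
\sum_{e\in\mathcal D}\bar c_e^{\,-}\le2t\,(192k)^d.
$$

Entries with $U\cap X\notin\mathcal D$ need only be nonnegative. Taking $d=1$, $c_\emptyset=H=t$ and $c_{\{i\}}=-1$ recovers the Braverman–Moitra bound, up to a factor $O(N)$ in the rank. In our application, $U$ is a sub-catalog and $X$ is an assortment. The negative coefficients come from bundle revenues.

The proof writes $\bar c_e$ as an average of products of a row difference and a column difference on $e$. An elementary inequality bounds the negative contribution by terms in which one factor is evaluated only on a proper subset $f$ of $e$. In such a term, the elements of $e\setminus f$ matter only to the other factor. Hypercontractivity then lets us sum over all choices of these elements at a cost of $O(k)$ each, and induction handles $f$.

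### 3.3. Tightness and Scope

Only the constant $C$ in Theorem 1 can be improved.

**Proposition 1.** *Let $d,n\ge2$ be integers with $n^d\le2^n$, and put $s=2^{3n}$. There are an instance of rank $d$ and a relaxation $\mathcal R$ of size $s$ such that $Z_{\mathcal R}(v^U)\le1$ for every $U$, while*

$$
Z_{\mathcal N}(v)\ge\tfrac12\big(\tfrac13\log s\big)^d.
$$

**Remark 1.** Theorem 1 fails for semidefinite relaxations, by an observation of Braun et al. (2015). On the complete graph, take $v_i=1/N$, $r_i=N$, $v_{ij}=2$ and $r_{ij}=0$. Then $Z_{\mathcal N}(v)\ge N/2$. A positive semidefinite moment matrix of order $N+1$ implies the linearization of $(1-\sum_{i\in U}z_i)^2\ge0$, namely $\sum_{i\in U}z_i\le1+2\sum_{\{i,j\}\subseteq U}z_{ij}$. It therefore gives a bound of at most one on every sub-catalog.

**Remark 2.** Theorem 1 covers cutting-plane methods whose full family of cuts defines a relaxation of size $s$. It does not cover branching, or rebuilding the relaxation after $U$ is known. The constant $C$ is also far too large for the theorem to be informative at the sizes tested by HWZ.

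## 4. Gaps under Given Purchase Patterns

In this section, attraction values and bundle revenues are arbitrary.

**General Patterns.** Given a down-set $D$, call an assortment $S$ *admissible* if $E(S)\subseteq D$. Define

$$
\chi(D)=\min\Big\{\sum_{S\text{ admissible}}\lambda_S\ :\ \lambda\ge0,\ \ \sum_{S\supseteq e}\lambda_S\ge1\ \text{ for all } e\in D\Big\}.
$$

This LP is feasible because each $e\in D$ is itself admissible. The *bundle covering number* is $\chi(G)=\max_D\chi(D)$. It counts, fractionally, the assortments needed to offer all wanted bundles without ever offering an unwanted one.

**Theorem 3.** *For every hypergraph $G$ of rank $d$, $\operatorname{gap}(\mathcal N)=\chi(G)$. Every relaxation $\mathcal R$ of size $s$ satisfies $\operatorname{gap}(\mathcal R)\ge\chi(G)/(C\log s)^d$.*

**Pairwise Patterns.** When $d=2$, the two-product bundles form a graph. Its *degeneracy* $\kappa$ is the largest minimum degree of a subgraph.

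**Proposition 2.** *If $d=2$, then $\kappa/8\le\chi(G)\le32\kappa^2$. If, in addition, the products form $g$ categories and no two-product bundle lies within a category, then $\chi(G)\le16g^2\kappa(1+\log N)$.*

Consequently, a family of purchase graphs has polynomial-size relaxations with gap polylogarithmic in $N$ if and only if its degeneracy is polylogarithmic in $N$. For cross-category graphs with a fixed number of categories, the best such gap is $\kappa$ up to polylogarithmic factors. The lower bound does not require the graph to contain cliques or short cycles.

**Higher-Order Patterns.** In the MVMNL hypergraph, the bundles are the nonempty sets with at most one product from each category. In the BundleMVL-$d$ hypergraph, they are all nonempty sets of at most $d$ products.

**Proposition 3.** *Let $d\ge2$.*

*(a) The MVMNL hypergraph with $d$ categories of $n$ products each satisfies $n^{d-1}\le\chi(G)\le(n+1)^{d-1}$.*

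*(b) For the BundleMVL-$d$ hypergraph on $N\ge2$ products and $N^{2d}\le s\le2^N$,*

$$
\Big(\frac{N}{2Cd\log s}\Big)^d\ \le\ \inf_{\mathcal R\text{ of size }s}\operatorname{gap}(\mathcal R)\ \le\ \Big(\frac{8dN}{\log s}\Big)^d.
$$

The upper bound in (b) comes from splitting the products into blocks and enumerating the assortments within each union of $d$ blocks. For fixed $d$, no linear relaxation of the same size beats this construction by more than a constant factor.

## 5. Conclusion

For unconstrained Logit-MP problems, a linear relaxation of size $s$ improves the worst-case gap of the nested relaxation by a factor of at most $(C\log s)^d$, whatever the hypergraph. For bounded bundle sizes, a gap that grows polynomially with the number of products therefore survives every polynomial-size strengthening that is independent of the utilities.

Two questions remain open. Remark 1 rules out a semidefinite version of Theorem 1, but $\chi(G)$ may still control the worst-case gap of small semidefinite relaxations. We also do not know whether a similarly simple baseline is nearly optimal under a cardinality constraint.

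---

# E-Companion

## EC.1. Proofs

### EC.1.1. Proof of Lemma 1

Indicator vectors of down-sets belong to $\mathcal N$. Conversely, each $z\in\mathcal N$ is the average, over $\theta\in[0,1]$, of the indicator vectors of the down-sets $\{e:z_e>\theta\}$. A ratio of affine functions with positive denominator attains its maximum over a convex hull at one of the generating points. This proves the formula.

Let $D$ attain the maximum. For $e\in D$ we have $E(e)\subseteq D$, so the assortment $e$ earns at least $r_ev_e/(1+v(D))$. These at most $|E|$ quantities sum to $Z_{\mathcal N}(v)$. ∎

### EC.1.2. Two Local Inequalities

For a finite set $e$ and a function $A:2^e\to\mathbb R_+$, define

$$
\|A\|=\sum_{Y\subseteq e}A(Y),\qquad A^\circ=\sum_{Y\subsetneq e}A(Y),\qquad \Delta A=\sum_{Y\subseteq e}(-1)^{|e\setminus Y|}A(Y),\qquad J(A)=\frac{(\Delta A)^2}{\|A\|},
$$

with $J(0)=0$. These definitions give

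$$
|\Delta A|\le\|A\|,\qquad J(A)\le\|A\|,\qquad \Delta A\ge A(e)-A^\circ.
$$

For $f\subseteq e$, let $A|_f$ be the restriction of $A$ to $2^f$. Its four quantities are computed with ground set $f$.

**Lemma EC.1.** *For all $A,B:2^e\to\mathbb R_+$,*

$$
J(A)\|B\|+J(B)\|A\|-2\,\Delta A\,\Delta B\ \le\ 8\big(J(A)B^\circ+J(B)A^\circ\big).
$$

**Proof.** Both sides vanish if $A=0$ or $B=0$. Otherwise, by homogeneity, assume $\|A\|=\|B\|=1$. Put $\alpha=\Delta A$ and $\beta=\Delta B$, which lie in $[-1,1]$. The left side equals $(\alpha-\beta)^2$. Also, $1-\alpha\le2A^\circ$ and $1-\beta\le2B^\circ$. The Cauchy–Schwarz inequality gives

$$
\begin{aligned}
(\alpha-\beta)^2&=\big(\alpha(1-\beta)-\beta(1-\alpha)\big)^2\\
&\le(2-\alpha-\beta)\big(\alpha^2(1-\beta)+\beta^2(1-\alpha)\big)\\
&\le8(\alpha^2B^\circ+\beta^2A^\circ).\qquad∎
\end{aligned}
$$

**Lemma EC.2.** *For every $B:2^e\to\mathbb R_+$,*

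$$
B^\circ\le\frac13\sum_{f\subsetneq e}\big(3|e\setminus f|\big)^{|e\setminus f|}\,J(B|_f).
$$

**Proof.** Since $(\Delta B-\|B\|)^2\ge0$, we have

$$
J(B)\ge2\Delta B-\|B\|\ge B(e)-3B^\circ.
$$

Apply this inequality to each $B|_f$ and sum over $f\subsetneq e$. The result is

$$
B^\circ\le\sum_{f\subsetneq e}\big(J(B|_f)+3(B|_f)^\circ\big).
$$

Iterate, noting that $(B|_\emptyset)^\circ=0$. Each chain $f=f_0\subsetneq f_1\subsetneq\dots\subsetneq f_i=e$ contributes $3^{i-1}J(B|_f)$. If $|e\setminus f|=j$, then $i\le j$. There are at most $j^j$ such chains, because a chain is determined by the step at which each element enters. ∎

### EC.1.3. Proof of Theorem 2

We use the hypercontractive inequality (Bonami 1970; O'Donnell 2014, Chapter 9) in the following form. Let $U$ be a uniformly random subset of a finite set $P$. For $\varphi:2^P\to\mathbb R$, put $\widehat\varphi(L)=\mathbb E[\varphi(U)(-1)^{|L\setminus U|}]$. Then, for $0<\delta\le1$,

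$$
\sum_{L\subseteq P}\delta^{|L|}\,\widehat\varphi(L)^2\le\big(\mathbb E|\varphi|^{1+\delta}\big)^{2/(1+\delta)}. \tag{EC.1}
$$

**Step 1: Local averages.** Let $q=\operatorname{rank}_+(M)$ and write $M(U,X)=\sum_{h=1}^qa_h(U)b_h(X)$ with nonnegative factors. Put $\varepsilon=4^dH2^{-k}$. The hypothesis on $k$ gives

$$
q\,|\mathcal D|\,\varepsilon\le t. \tag{EC.2}
$$

For $e\in\mathcal D$ and $P\subseteq V\setminus e$, let $Q=V\setminus(e\cup P)$. Let $U_0$ and $X_0$ be independent uniformly random subsets of $P$ and $Q$, respectively. Define functions on $2^e$ by

$$
A^h_{e,P}(Y)=\mathbb E\,a_h(U_0\cup Y),\qquad B^h_{e,P}(Y)=\mathbb E\,b_h(X_0\cup Y).
$$

In expressions involving these functions, $\mathbb E_P$ denotes the average over all $P\subseteq V\setminus e$.

For $Y,Y'\subseteq e$, we have $(U_0\cup Y)\cap(X_0\cup Y')=Y\cap Y'\in\mathcal D$. Hence (3) gives

$$
\sum_h\Delta A^h_{e,P}\,\Delta B^h_{e,P}
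=\mathbb E_{U_0}\sum_{Y,Y'\subseteq e}(-1)^{|e\setminus Y|+|e\setminus Y'|}\sum_{f\subseteq Y\cap Y'}c_f(U_0\cup Y).
$$

For fixed $Y$ and $f$, the sum over $Y'\supseteq f$ vanishes unless $f=e$, which forces $Y=e$. When $P$ is uniform, $U_0$ contains each element of $V\setminus e$ independently with probability $1/4$. Therefore

$$
\sum_h\mathbb E_P\big[\Delta A^h_{e,P}\,\Delta B^h_{e,P}\big]=\bar c_e. \tag{EC.3}
$$

**Step 2: Summing over the elements outside a subset.** Fix $h$ and omit it from the notation. We claim that, for every $f\in\mathcal D$ and $1\le j\le d$,

$$
\sum_{\substack{e\in\mathcal D,\ e\supseteq f\\|e\setminus f|=j}}\mathbb E_P\big[J(A_{e,P})\,J(B_{e,P}|_f)\big]
\le\Big(\frac{16k}{j}\Big)^j\Big(\mathbb E_{P'}\big[\|A_{f,P'}\|\,J(B_{f,P'})\big]+\varepsilon\Big), \tag{EC.4}
$$

where $P'$ is a uniformly random subset of $V\setminus f$.

Fix $P'$ and put $\beta=J(B_{f,P'})$. For $U\subseteq P'$, define

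$$
\varphi(U)=\beta\sum_{Y\subseteq f}(-1)^{|f\setminus Y|}a(U\cup Y),\qquad \psi(U)=\beta\sum_{Y\subseteq f}a(U\cup Y).
$$

Then $|\varphi|\le\psi$, and the mean of $\psi$ is $\mu=\|A_{f,P'}\|\,J(B_{f,P'})$. Since $\beta\le\|B_{f,P'}\|$ and each rank-one term is at most $M$,

$$
\psi(U)\le\sum_{Y,Y'\subseteq f}\mathbb E_{X_0}\,M(U\cup Y,X_0\cup Y')\le4^dH=2^k\varepsilon. \tag{EC.5}
$$

Here $X_0$ is a uniformly random subset of $V\setminus(f\cup P')$, so (3) applies to every entry in the sum.

Now let $e=f\cup L\in\mathcal D$ with $L\subseteq P'$ and $|L|=j$, and put $P=P'\setminus L$. The pairs $(e,P)$ and $(f,P')$ have the same set $Q$, so $B_{e,P}|_f=B_{f,P'}$. Splitting a subset of $P'$ into its parts in $P$ and in $L$ gives

$$
\beta\|A_{e,P}\|=2^j\mu,\qquad \beta\,\Delta A_{e,P}=2^j\,\widehat\varphi(L).
$$

It follows that

$$
J(A_{e,P})\,J(B_{e,P}|_f)=2^j\,\widehat\varphi(L)^2/\mu.
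$$

If $\mu=0$, the left side is zero, and we read quotients by $\mu$ as zero.

For fixed $L$, the event $L\subseteq P'$ has probability $2^{-j}$. Conditional on it, $P'\setminus L$ is a uniformly random subset of $V\setminus e$. Thus the left side of (EC.4) is at most

$$
4^j\,\mathbb E_{P'}\Big[\frac1\mu\sum_{L\subseteq P',\,|L|=j}\widehat\varphi(L)^2\Big]. \tag{EC.6}
$$

Apply (EC.1) with $\delta=j/k\le1$. Put $\theta=2\delta/(1+\delta)$, so that $\theta\le1$ and $k\theta\le2j$. By (EC.5), $\mathbb E|\varphi|^{1+\delta}\le\mu(2^k\varepsilon)^\delta$. Hence

$$
\frac1\mu\sum_{|L|=j}\widehat\varphi(L)^2
\le\Big(\frac kj\Big)^j\mu^{1-\theta}(2^k\varepsilon)^\theta
\le\Big(\frac{4k}{j}\Big)^j(\mu+\varepsilon).
$$

Substituting into (EC.6) proves (EC.4).

This step used only nonnegativity and the upper bound $H$, and the distribution of $(P,Q)$ is symmetric. So (EC.4) also holds with $A$ and $B$ exchanged.

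**Step 3: Induction on the size of $e$.** For $0\le n\le d$, define

$$
\Phi_n=\sum_{e\in\mathcal D,\,|e|=n}\ \sum_h\mathbb E_P\Big[J(A^h_{e,P})\|B^h_{e,P}\|+J(B^h_{e,P})\|A^h_{e,P}\|\Big],
\qquad
\nu_n=\sum_{e\in\mathcal D,\,|e|=n}\bar c_e^{\,-}.
$$

When $e=\emptyset$, the quantities $J(A)$, $\|A\|$ and $\Delta A$ coincide. Thus (EC.3) gives $0\le\Phi_0=2\bar c_\emptyset\le2t$, and $\nu_0=0$.

Let $n\ge1$. Average Lemma EC.1 over $P$, and sum it over $h$ and over all $e\in\mathcal D$ of size $n$. Use (EC.3) on the left. On the right, apply Lemma EC.2 to $A^\circ$ and $B^\circ$, and then apply both versions of (EC.4). Every subset $f$ that arises belongs to $\mathcal D$, since $\mathcal D$ is closed under taking subsets. Because $(3j)^j(16k/j)^j=(48k)^j$, we obtain

$$
\Phi_n-2\sum_{e\in\mathcal D,\,|e|=n}\bar c_e\le\frac83\sum_{j=1}^n(48k)^j\big(\Phi_{n-j}+2q|\mathcal D|\varepsilon\big).
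$$

Put $x_n=\Phi_n+2t$. By (EC.2) and $\sum_e\bar c_e^{\,+}\le t$,

$$
x_n+2\nu_n\le4t+\frac83\sum_{j=1}^n(48k)^jx_{n-j}\le3\sum_{j=1}^n(48k)^jx_{n-j}.
$$

The last step uses $x_{n-1}\ge2t$ and $k\ge1$.

We claim that $x_n+2\nu_n\le3t(192k)^n$ for $1\le n\le d$. Using $x_0\le4t$ and the claim for smaller positive indices, we get

$$
x_n+2\nu_n\le3t(48k)^n\Big(4+3\sum_{i=1}^{n-1}4^i\Big)=3t(192k)^n.
$$

Therefore

$$
\sum_{e\in\mathcal D}\bar c_e^{\,-}=\sum_{n=1}^d\nu_n\le\frac32\,t\sum_{n=1}^d(192k)^n\le2t(192k)^d.\qquad∎
$$

### EC.1.4. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** The second inequality follows from (2). For the first, put $Z=Z_{\mathcal N}(v)$. We may assume $Z>0$.

Replace $\mathcal R$ by $\mathcal R\cap\mathcal N$, which can only lower its bounds. Since $|E|\le s-1$ and $s\ge2$, the new relaxation has size at most $s+|E|(|E|-1)\le s^2-1$. Write $T(U)=Z_{\mathcal R}(v^U)$ and $\bar T=\mathbb E\,T(U)$. By (2), $0\le T(U)\le Z$.

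The bundle supplied by Lemma 1 lies in $U$ with probability at least $4^{-d}$. In that event, offering exactly its products earns the same revenue under $v^U$ as under $v$. Hence

$$
\bar T\ge4^{-d}Z/|E|. \tag{EC.7}
$$

If $d>\log s$, then $|E|<2^d$, and (EC.7) gives $\bar T\ge8^{-d}Z$. This proves the theorem in that case. Assume from now on that $d\le\log s$.

*The matrix.* By the definition of $T(U)$, the affine function

$$
\ell_U(z)=T(U)+\sum_{e\in E(U)}v_e\big(T(U)-r_e\big)z_e
$$

is nonnegative on $\mathcal R$. Consider the polyhedron that projects onto $\mathcal R$. By Farkas' lemma, $\ell_U$ agrees on it with a nonnegative combination of its inequality slacks and the constant one. Fix a lift of each $z(X)$, $X\subseteq V$, and evaluate this identity there. It follows that

$$
M(U,X)=\ell_U(z(X))=T(U)+\sum_{e\in E(U\cap X)}v_e\big(T(U)-r_e\big)
$$

is a nonnegative matrix with $\operatorname{rank}_+(M)\le s^2$.

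*The hypotheses of Theorem 2.* Let $D$ be a down-set attaining $Z$ in Lemma 1, and put $\Lambda=1+v(D)$. Thus $\sum_{e\in D}r_ev_e=Z\Lambda$. Let $\mathcal D$ consist of all subsets of members of $D$. Then $|\mathcal D|\le2^d|E|$. Also $\mathcal D\cap E=D$, because $D$ is a down-set.

Condition (3) therefore holds with $H=Z\Lambda$ and

$$
c_\emptyset(U)=T(U),\qquad c_e(U)=v_e\big(T(U)-r_e\big)\ \text{ for } e\in D,\qquad c_e=0\ \text{ otherwise}.
$$

Since $T\ge0$, we have $\mathbb E[T(U)\mid e\subseteq U]\le4^d\bar T$ for all $e\in\mathcal D$. With $t=4^d\bar T\Lambda$, it follows that

$$
\sum_{e\in\mathcal D}\bar c_e^{\,+}\le t,\qquad \sum_{e\in\mathcal D}\bar c_e^{\,-}\ge-\sum_{e\in D}\bar c_e\ge Z\Lambda-t.
$$

By (EC.7), $t>0$ and $H/t\le|E|$. Hence

$$
4^d\,|\mathcal D|\operatorname{rank}_+(M)\,H/t\le8^d|E|^2s^2\le s^7.
$$

*Conclusion.* Theorem 2 applies with $k=7\log s$ and gives $Z\Lambda-t\le2t(1344\log s)^d$. Therefore

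$$
Z\le3\,(5376\log s)^d\,\bar T\le(C\log s)^d\,\bar T.\qquad∎
$$

**Proof of Corollary 1.** Suppose $\gamma=\operatorname{gap}_{\mathcal I}(\mathcal R)$ is finite, and take $(v,r)\in\mathcal I$. Both $Z_{\mathcal R}$ and $\mathrm{OPT}$ are continuous in $v$. Letting the discount $\theta$ tend to zero and using (2), we obtain

$$
Z_{\mathcal R}(v^U)\le\gamma\,\mathrm{OPT}(v^U)\le\gamma\,\mathrm{OPT}(v)\qquad\text{for every } U.
$$

Theorem 1 now gives $Z_{\mathcal N}(v)\le(C\log s)^d\gamma\,\mathrm{OPT}(v)$. ∎

### EC.1.5. Proof of Proposition 1

The following construction is also used for Proposition 3. Let $\mathcal W$ be a family of product sets such that every bundle lies in one of them. Let $\mathcal R_{\mathcal W}$ consist of the vectors $z$ whose restriction to $E(W)$, for each $W\in\mathcal W$, is a convex combination of the restrictions of the vectors $z(S)$, $S\subseteq W$.

**Lemma EC.3.** *$\mathcal R_{\mathcal W}$ is a relaxation of size $\sum_{W\in\mathcal W}2^{|W|}$, and its gap is at most $|\mathcal W|$.*

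**Proof.** The set contains every $z(S)$. It lies in $[0,1]^E$ because every bundle lies in some $W$. The only inequalities needed are the nonnegativity constraints on the convex multipliers.

For each $W$, the inequality

$$
\sum_{e\in E(W)}r_ev_ez_e\le\mathrm{OPT}(v)\Big(1+\sum_{e\in E(W)}v_ez_e\Big)
$$

holds at every $z(S)$ with $S\subseteq W$, and hence on $\mathcal R_{\mathcal W}$. Summing over $W$ bounds (1) by $|\mathcal W|\,\mathrm{OPT}(v)$. ∎

To prove the proposition, take categories $V_1,\dots,V_d$ of $n$ products each. The bundles are the MVMNL bundles together with all pairs within a category. A *$j$-transversal* consists of one product from each of $V_1,\dots,V_j$.

Give each $d$-transversal attraction $n^{-d}$ and revenue $n^d$. Give each pair within a category attraction $n^d$ and revenue zero. All other attraction values and revenues are zero. The MVMNL bundles form a down-set, so $Z_{\mathcal N}(v)\ge n^d/2=\frac12(\frac13\log s)^d$.

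Let $\mathcal W$ consist of the sets $f\cup V_j$, where $1\le j\le d$ and $f$ is a $(j-1)$-transversal. Every bundle lies in one of these sets. The assumption $n^d\le2^n$ implies $d\le n$, so the size of $\mathcal R=\mathcal R_{\mathcal W}$ is at most $dn^{d-1}2^{n+d}\le2^{3n}$.

Fix $U$ and $z\in\mathcal R$, and set $z_\emptyset=1$. Let $\sigma_j$ be the sum of $z$ over the $j$-transversals inside $U$, so that $\sigma_0=1$. Let $\pi_j$ be the sum of $z$ over the pairs inside $U\cap V_j$. For each $(j-1)$-transversal $f$,

$$
\sum_{i\in U\cap V_j}z_{f\cup\{i\}}\le z_f+\pi_j.
$$

Indeed, this inequality involves only bundles inside $f\cup V_j$. It holds at every $z(S)$ because $m\le1+\binom m2$ for all integers $m\ge0$.

Summing over $f\subseteq U$ gives $\sigma_j\le\sigma_{j-1}+n^{j-1}\pi_j$. Hence $\sigma_d\le1+n^d\sum_j\pi_j$. For the vector $v^U$, the numerator of (1) is $\sigma_d$ and the denominator is at least $1+n^d\sum_j\pi_j$. Thus $Z_{\mathcal R}(v^U)\le1$. ∎

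### EC.1.6. Proof of Theorem 3

Fix an instance and a down-set $D$, and let $\lambda$ attain $\chi(D)$. Every admissible $S$ satisfies $\sum_{e\in E(S)}r_ev_e\le\mathrm{OPT}(v)(1+v(D))$. Therefore

$$
\sum_{e\in D}r_ev_e\le\sum_S\lambda_S\sum_{e\in E(S)}r_ev_e\le\chi(D)\,\mathrm{OPT}(v)\,(1+v(D)).
$$

Lemma 1 gives $\operatorname{gap}(\mathcal N)\le\chi(G)$.

Conversely, let $D$ attain $\chi(G)$. By LP duality, there are weights $w_e\ge0$ on $D$ with total $\chi(G)$ such that $\sum_{e\in E(S)}w_e\le1$ for every admissible $S$. For $\eta>0$, set $v_e=\eta$ and $r_e=w_e/\eta$ on $D$. Outside $D$, set $v_e=\chi(G)$ and $r_e=0$.

An admissible assortment earns at most one. Any other assortment earns at most $\chi(G)/(1+\chi(G))$. Thus $\mathrm{OPT}(v)\le1$, while $Z_{\mathcal N}(v)\ge\chi(G)/(1+\eta|D|)$. Letting $\eta\to0$ proves that $\operatorname{gap}(\mathcal N)=\chi(G)$. The bound for $\mathcal R$ follows from Corollary 1. ∎

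### EC.1.7. Proofs of the Propositions in Section 4

**Proof of Proposition 2.** *Lower bound.* Take a subgraph with minimum degree $\kappa$. If it has $n$ vertices, it has at least $\kappa n/2$ edges. Let $D$ consist of its singletons and of each of its edges independently with probability $1/2$.

A vertex set spanning at least $n+2$ of these edges is admissible with probability at most $2^{-n-2}$. So the probability that some such set is admissible is at most $1/4$. With probability at least $1/2$, $D$ contains at least half of the edges.

Hence some $D$ has at least $\kappa n/4$ edges, while every admissible assortment contains at most $n+1\le2n$ of them. This gives $\chi(D)\ge\kappa/8$.

*General upper bound.* Fix a down-set $D$, and let $V_D$ be the set of products whose singletons lie in $D$. If a random admissible assortment contains each member of $D$ with probability at least $p$, then $\chi(D)\le1/p$.

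Repeatedly deleting a vertex of minimum degree gives an orientation with out-degrees at most $\kappa$. Mark each product of $V_D$ independently with probability $1/(4\kappa)$. Offer a marked product unless it has an outgoing edge outside $D$ that leads to a marked product. The resulting assortment is admissible.

A bundle $e\in D$ is offered if its products are marked and at most $2\kappa$ specified products outside $e$ are unmarked. This has probability at least $(4\kappa)^{-2}/2$. Thus $\chi(D)\le32\kappa^2$.

*Cross-category upper bound.* Every subgraph has average degree at most $2\kappa$, so at least half of its vertices have degree at most $4\kappa$. Removing all such vertices in rounds partitions $V$ into $\ell\le1+\log N$ layers. Each product has at most $4\kappa$ neighbors in its own and later layers.

Choose uniformly a layer and an ordered pair of distinct categories. Build an assortment within $V_D$ in two steps.

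- Offer each product of the second category that lies in the chosen layer or a later one, independently with probability $1/(8\kappa)$.
- Add each product of the first category that lies in the chosen layer and has no edge outside $D$ to a product offered in the first step.

No edge lies within a category, so this assortment is admissible.

Consider an edge $\{i,j\}\in D$ in which $i$ is in a layer no later than that of $j$. With probability at least $1/(g^2\ell)$, we choose the layer of $i$ and the categories of $i$ and $j$ in this order. Given that choice, both products are offered with probability at least $\frac1{8\kappa}\cdot\frac12$. A singleton of $D$ is offered with probability at least $1/(2g\ell)$. Hence $\chi(D)\le16g^2\kappa\ell$. ∎

**Proof of Proposition 3.** (a) Let the categories be $V_1,\dots,V_d$, and fix a down-set $D$. For each $f\in D\cup\{\emptyset\}$ disjoint from $V_d$, the assortment

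$$
f\cup\{i\in V_d:\ f\cup\{i\}\in D\}
$$

is admissible. These at most $(n+1)^{d-1}$ assortments cover $D$, which proves the upper bound.

For the lower bound, label each category by the integers modulo $n$. Let $D$ contain all bundles of size less than $d$, together with the $n^{d-1}$ bundles of size $d$ whose labels sum to zero. Replacing one product in such a bundle changes the sum. An admissible assortment that contains one of these bundles therefore contains no other product. Thus $\chi(D)\ge n^{d-1}$.

(b) The range of $s$ implies $N\ge\log s\ge2d$. Choose $d$ disjoint groups of $\lfloor N/d\rfloor$ products. Let $D$ consist of the bundles inside their union that have at most one product from each group.

All pairs are bundles, so an admissible assortment has at most one product from each group. It therefore contains at most one member of $D$ of size $d$. Hence $\chi(G)\ge\lfloor N/d\rfloor^d\ge(N/(2d))^d$, and Theorem 3 gives the lower bound.

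For the upper bound, put $b=\lfloor(\log s)/(2d)\rfloor\ge1$. Partition $V$ into $m=\lceil N/b\rceil$ blocks of at most $b$ products. Then $d\le m\le N$ and $m\le2N/b\le8dN/\log s$. Let $\mathcal W$ consist of all unions of $d$ blocks. By Lemma EC.3, $\mathcal R_{\mathcal W}$ has size at most $N^d2^{db}\le s$ and gap at most $m^d$. ∎
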